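# Limits of adaptivity to the local strong convexity and Lipschitz constants: the exponent 3/5 for randomized first-order methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies first-order minimization of smooth strongly convex functions whose Hessian has condition number at most $\kappa$ at every point, while the global ratio $Q=L/\mu$ may be much larger. Adaptive fast gradient methods estimate both constants locally, so one may hope to halve the error in $O(\sqrt\kappa)$ oracle calls. It is proved that this is impossible, even for randomized methods with exact values and gradients and unrestricted query points. In high dimension, halving the error takes $\min\{\kappa^{3/5},Q^{1/2}\}$ calls up to logarithmic factors. A deterministic method attains this bound, so randomization gives no polynomial gain. The lower bound rests on one fixed function on a Gaussian Hilbert space. It is transferred from linear-span methods to all randomized methods by adding a small random polynomial.

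**Keywords:** fast gradient method, local condition number, randomized methods, lower complexity bounds.

## 1. Introduction

The subject of this work is the gain that a first-order method can obtain from local information about curvature.

A fast gradient method halves the error in $O(\sqrt{L/\mu})$ steps. Here $L$ is the largest curvature anywhere and $\mu$ is the smallest curvature anywhere. These extremes may occur far apart, so their ratio can be huge when every Hessian is well conditioned. For example, a positive combination of the functions $\|x-a_i\|^4$ has Hessians of condition number at most 3.

For this reason adaptive methods work with local constants. In [Pletnev, 2020], OGM-G is restarted with updated estimates of both constants, and the analysis uses values $\mu^{loc}$ and $L^{loc}$ valid near a part of the trajectory. The natural goal of this approach is a cost of order $\sqrt{L^{loc}/\mu^{loc}}$ per halving, with both constants taken at the same point.

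Randomization looks like the right tool for reaching this goal. The integral of $\mu^{loc}$ along a segment is at most the change of slope on it. Hence a fixed convex function cannot have unusually high curvature at a random point of a long segment.

We show that the goal is nevertheless out of reach. The correct exponent of the local condition number is $3/5$, with or without randomization. The main result is the lower bound for randomized methods, Theorem 3. The upper bound, Theorem 1, is included to show that the exponent is exact.

## 2. Definitions and assumptions

We minimize $f\in C^2(\mathbb R^d)$, $d\ge2$, starting from the origin. The norm is Euclidean, and $f^*=f(x^*)=\min f$. The smallest and largest eigenvalues of $\nabla^2f(x)$ are denoted $\mu^{loc}(x)$ and $L^{loc}(x)$.

For $\kappa\ge1$ and $Q\ge2$, the class $\mathcal F(\kappa,Q)$ consists of the functions with

$$1\le\mu^{loc}(x),\qquad L^{loc}(x)\le Q,\qquad L^{loc}(x)\le\kappa\,\mu^{loc}(x)\qquad\text{for all }x.$$

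A query at $x$ returns $f(x)$ and $\nabla f(x)$ exactly. A randomized method chooses each query as a measurable function of a random seed and the earlier answers. It may know $\kappa$ and $Q$. Its output counts as a query. The method *halves the error* if it queries a point with

$$f(x)-f^*\le\tfrac12\,(f(0)-f^*).$$

Every $f\in\mathcal F(\kappa,Q)$ satisfies

$$f(x+w)+f(x-w)\le f(x+v)+f(x-v)\qquad\text{if }\ \|v\|\ge\sqrt\kappa\,\|w\|.\tag{1}$$

Indeed, the right side minus the left is the average of $\langle\nabla^2f\,(v+w),v-w\rangle$ over the parallelogram with these four vertices. This quantity equals $\langle\nabla^2f\,v,v\rangle-\langle\nabla^2f\,w,w\rangle\ge0$.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. The notation of Section 4 is local to that section.

## 3. Literature review

The books [Nemirovski, Yudin, 1983] and [Nesterov, 2004] establish that $\sqrt Q$ is the order of the cost of one halving under global constants. Their hard functions are quadratic. For such functions $\kappa=Q$, so they give only the lower bound $\sqrt\kappa$ here.

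The paper [Pletnev, 2020] makes OGM-G of [Kim, Fessler, 2018] adaptive to both constants and bounds its cost by a sum of terms $\sqrt{L/\mu_k^{loc}}$. Optimal parameter-free bounds in terms of the global constants are proved in [Lan, Ouyang, Zhang, 2023].

In [Malitsky, Mishchenko, 2020], the step of gradient descent follows the local curvature. An accelerated version that estimates both local constants is proposed there without a guarantee. The method of [Cavalcanti, Lessard, Wilson, 2025] estimates $\mu$ from secants, and its acceleration is proved near the minimizer.

The closest result is [Kuruzov et al., 2026]. It bounds the complexity by a sum of terms $\sqrt{L_j/\mu_j}$ over levels of the objective, and matches this with a randomized lower bound on regular classes. There $L_j$ and $\mu_j$ hold over a whole level. Our theorem shows that such bounds cannot survive when the constants are compared point by point.

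A bounded pointwise condition number means that the gradient is a quasiconformal map. The geometry of such convex functions is studied in [Kovalev, Maldonado, 2005], without questions of complexity.

Randomized lower bounds usually come from a random rotation of a function that exactly ignores small coordinates [Woodworth, Srebro, 2016; Carmon et al., 2020]. Our function lacks this property, so Section 6 gives a different reduction. It uses adaptive Gaussian conditioning as in [Bolthausen, 2014], Kergin interpolation [Micchelli, 1980], and standard Gaussian calculus [Nualart, 2006].

The hard function builds on the formula for conditional value-at-risk in [Rockafellar, Uryasev, 2000]. The method of Section 4 uses level sets of a cutting-plane model [Lemaréchal, Nemirovskii, Nesterov, 1995]. Its count of $m^3$ local moves resembles the overhang problem [Paterson et al., 2009].

## 4. The baseline algorithm

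### 4.1. A chain of points

Normalize $f(0)=0$ and put $\Delta=-f^*>0$. Suppose for now that we know a number $G\in[\Delta/2,\Delta]$. Let $\check f\le f$ be the maximum of the tangent planes at all points queried so far, including the origin. Put $\phi=f+G/4$.

Take an even $m$ of order $C\kappa^{1/5}\ln Q$, with $C$ large, and set

$$\tau=\Big(\frac{2\ln(112Q)}m\Big)^2\le\frac1{10},\qquad \rho=\frac1{20m\tau\sqrt\kappa}.$$

The choice of $C$ ensures $m^3\rho^2>4$.

**Algorithm 1 (one stage).**

1. Let $Rv$, with $\|v\|=1$, be the point of $\{\check f\le-G\}$ nearest to the origin. Put $t_i=\frac R2(1+\frac im)$ and query $p_i=t_iv$ for $0\le i\le m$. Set $\zeta=0$ and $r=R/(2m\sqrt\kappa)$.
2. If some $\phi(p_i)\le G/8$, return $p_i$.
3. Choose $0<i<m$ with $\phi(p_i)>(1-\tau)\bar\phi$, where $\bar\phi=\frac12(\phi(p_{i-1})+\phi(p_{i+1}))$. Put $x=\frac12(p_{i-1}+p_{i+1})$.
4. Query $y=(1-5\tau)x+5\tau t_i(v+\zeta)$. Let $\nu\perp v$ be the unit vector along the projection of $\nabla f(y)$ onto $v^\perp$, chosen arbitrarily if this projection vanishes. Query $x-r\nu$.
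5. If one of these two points has $\phi\le(1-2\tau)\bar\phi$, it replaces $p_i$ (a serious step). Otherwise set $\zeta:=\zeta-\rho\nu$ (a null step).
6. End the stage after $m^3$ null steps. Until then go to line 2.

### 4.2. Estimates

We have $\|\nabla f(0)\|^2\le4QG$, and $x^*$ belongs to $\{\check f\le-G\}$. Hence

$$\tfrac12\sqrt{G/Q}\le R\le2\sqrt G,\qquad \phi(p_i)\le7QG.\tag{2}$$

The equalities $\langle v,p_i\rangle=t_i$ are preserved throughout the stage.

The index in line 3 exists. Otherwise the discrete maximum principle gives $\phi(p_{m/2})\le7QG/\cosh(\vartheta m/2)$, where $\cosh\vartheta=1/(1-\tau)$. Since $\vartheta\ge\sqrt\tau$, this is at most $G/8$.

A serious step multiplies $\phi(p_i)$ by at most $1-\tau$. So there are at most $m(1+\tau^{-1}\ln(56Q))\le m^3$ serious steps.

Suppose the stage ends in line 6 and the final model still has a point $w$ with $\check f(w)\le-G$ and $\|w\|\le2R$. By the projection property, $w=t(v+\xi)$ with $R\le t\le2R$, $\xi\perp v$ and $\|\xi\|\le2$. Convexity gives $\check f(t_i(v+\xi))\le-G/4$ for all $i$.

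At a null step, (1) gives $\phi(x+r\nu)\le(1+2\tau)\bar\phi$. Therefore the point $y'=(1-5\tau)(x+r\nu)+5\tau t_i(v+\xi)$ satisfies

$$\check f(y')+G/4\le(1-5\tau)(1+2\tau)\bar\phi<\phi(y).$$

The model contains the tangent plane at $y$, and $y'-y\perp v$. Thus $\langle\nu,y'-y\rangle<0$, which implies $\langle\nu,\zeta-\xi\rangle>\rho$. Each null step therefore lowers $\|\zeta-\xi\|^2$ by at least $\rho^2$. This contradicts $m^3\rho^2>4$.

So every stage that returns nothing doubles $R$. By (2), within $O(\ln Q)$ stages we find a point with $f\le-G/8\le-\Delta/16$.

Since $\|\nabla f(0)\|^2/(2Q)\le\Delta\le\|\nabla f(0)\|^2/2$, it is enough to try $O(\ln Q)$ dyadic values of $G$. Each trial is cut off at the budget just found, or when a line cannot be executed, and the best point is kept. Eleven restarts of this procedure halve the error. Together with Nesterov's method, this proves the following.

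**Theorem 1.** *In every dimension, a deterministic method halves the error on $\mathcal F(\kappa,Q)$ within $C\min\{\kappa^{3/5}\ln^5Q,\ Q^{1/2}\}$ queries.*

### 4.3. A drawback of the method

The method maintains about $\kappa^{1/5}$ points along a segment, because the curvature may be high at any single one of them. One could hope to replace the chain by a few random points. The next two sections show that no such saving exists.

## 5. A hard function in Hilbert space

### 5.1. Construction

Fix $h>0$ below a sufficiently small absolute constant, and put $\ell=\ln(1/h)$.

Let $\Omega$ be the probability space generated by independent standard Gaussian variables $b,Z_1,Z_2,\dots$, and let $H=L^2(\Omega)$. Let $W:H\to H$ be the linear isometry sending an orthonormal basis of $H$ to $Z_1,Z_2,\dots$. Thus $Wy$ is Gaussian with variance $\|y\|^2$ and is independent of $b$. Denote by $\mathcal L$ the elements of $H$ with all moments finite.

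Let $\theta$ be a further independent variable with density $\frac12e^{-|\theta-A|}$, where $A=12\ell$. For $y\in\mathcal L$ put

$$\varphi=b+Wy,\qquad u=\varphi+\theta y.$$

The objective will be roughly the mean of the top $h$-fraction of the values of $u$. Its gradient reveals only this fraction of $\Omega$, whereas minimization requires lowering $y$ on a constant fraction. The term $Wy$ makes every direction reorder the top values. As a result, high curvature in one direction forces curvature in all directions.

Let $\chi''$ be a smooth even probability density, positive exactly on $(-1,1)$ and nonincreasing on $[0,1]$. Let $\chi=0$ on $(-\infty,-1]$. Then $s_+\le\chi(s)\le(s+1)_+$. Put

$$e(s)=\chi(s)-s\chi'(s)=\int_{|s|}^\infty t\chi''(t)\,dt\le\chi''(s).$$

There is an absolute constant $C_0$ such that

$$\chi'(s)\le C_0e(s)\quad(s\le\tfrac34),\qquad 1-\chi'(s)\le C_0e(s)\quad(s\ge-\tfrac34).\tag{3}$$

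Set $J=\lceil2\log_2(1/h)\rceil$ and $B=4C_0+20$. For $0\le j\le J$ put

$$m_j=B(J+1-j)h,\qquad\gamma_j=2^j\gamma_0,\qquad\text{normalized by }\ \textstyle\sum_j\gamma_jm_j=1.$$

Then $\sum_j\gamma_j\le1/(20h)$ and $\gamma_0\le h$.

We use windows with centers $a_0,\dots,a_J\in\mathbb R$ and half-widths $\sigma_0=h^2$ and $\sigma_1,\dots,\sigma_J>0$. With $s_j=(u-a_j)/\sigma_j$, define

$$\begin{aligned}\Psi(y;a,\sigma)={}&\sum_{j=0}^J\gamma_j\Big[m_ja_j+h\sqrt{1+a_j^2}+\sigma_j\,\mathbb E\chi(s_j)\Big]\\&+\sum_{j=1}^J\gamma_j\Big[2h^2\chi\Big(\frac{a_{j-1}-a_j+\sigma_j}h-1\Big)-h\sigma_j-h^3\ln\sigma_j\Big],\\F(y)={}&\tfrac12\|y\|^2+\min_{a,\sigma}\Psi(y;a,\sigma).\end{aligned}$$

The function $\Psi$ is jointly convex. The second sum widens each window until it either holds mass about $h$ or reaches the center of the preceding window.

### 5.2. Estimates of the values

For small $m>0$, real $\alpha$ and $\sigma>0$,

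$$m\alpha+\tfrac12\sigma\chi(-\alpha/\sigma)\ge\tfrac m3(|\alpha|+\sigma).$$

The first term suffices when $\alpha\ge\sigma/2$. Otherwise the second term is at least $c(|\alpha|+\sigma)$.

Let $\bar u$ be the conditional mean of $u$ on an event of probability at least $1/2$. Jensen's inequality on this event and the bound $h\sigma+h^3\ln\sigma\le2h\sigma$ give

$$\Psi\ge\bar u+\tfrac16\sum_j\gamma_jm_j\big(|a_j-\bar u|+\sigma_j\big).\tag{4}$$

In the other direction, the choice $a_j=t+jh$ and $\sigma_1=\dots=\sigma_J=h$ gives, for any real $t$,

$$\min\Psi\le t+\frac{|t|}{20}+1+\frac1h\,\mathbb E(u-t+h)_+.\tag{5}$$

By (4), (5) and the logarithmic barrier, the minimum is attained, and the minimizer is bounded in terms of $h$ and $\|y\|$. The terms $\sqrt{1+a_j^2}$ and $-\ln\sigma_j$ make the Hessian in $(a,\sigma)$ positive definite. So the minimizer is unique. By the implicit function theorem, it and $F$ are $C^\infty$ on each finite-dimensional subspace of $\mathcal L$.

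Apply (5) with $x_+\le2e^{x/2}$. Take $t=2\ell$ for $y=0$, and $t=-10\ell$ for the constant function $y=-\mathbf 1$. This yields

$$F(0)\le3\ell,\qquad F(-\mathbf 1)\le-9\ell.\tag{6}$$

If $y=0$ on an event of probability at least $1/2$, then $u=\varphi$ there and $\bar u\ge-\sqrt2(1+\|y\|)$. Hence (4) gives

$$F(y)\ge\tfrac14\|y\|^2-4\qquad\text{whenever }\ \mathbb P(y\ne0)\le\tfrac12.\tag{7}$$

### 5.3. Estimates of the windows

From now on $(a,\sigma)$ is the minimizer. Put $\beta_0=\beta_{J+1}=0$, and for $1\le j\le J$ put

$$\beta_j=2h\,\chi'\Big(\frac{a_{j-1}-a_j+\sigma_j}h-1\Big)\in[0,2h].$$

The optimality conditions are

$$\mathbb E\chi'(s_j)=m_j+\frac{ha_j}{\sqrt{1+a_j^2}}-\beta_j+2\beta_{j+1}\qquad(0\le j\le J),\tag{8}$$

$$\mathbb Ee(s_j)+\beta_j=h+h^3/\sigma_j\qquad(1\le j\le J).\tag{9}$$

In particular $|\mathbb E\chi'(s_j)-m_j|\le5h$, so $\mathbb E\chi'(s_j)\le Ch\ell$.

Where $y\ne0$, integration by parts in $\theta$ gives

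$$\mathbb E_\theta\chi''(s_j)\le\frac{\sigma_j}{|y|}\,\mathbb E_\theta\chi'(s_j),$$

because the logarithm of the density of $\theta$ is 1-Lipschitz. Also $\mathbb P(|\theta|>2A)\le h^{12}$. Take $K=C\ell$ with $C$ large, and let $\mathcal E_j=\{|y|\le K\sigma_j,\ |\theta|\le2A\}$. It follows that

$$\mathbb E\chi''(s_j)\le h/4+\mathbb E[\chi''(s_j);\mathcal E_j].\tag{10}$$

At points of $\mathcal E_j$ where $\chi''(s_j)>0$, we have $|\varphi-a_j|\le3AK\sigma_j$. The density of $\varphi$ is at most 1, so

$$\mathbb E[\chi''(s_j);\mathcal E_j]\le C\ell^2\sigma_j.\tag{11}$$

There are now two cases.

- If $\sigma_j\le h^2$, then (10) and (11) give $\mathbb Ee(s_j)\le h/2$. For $j\ge1$, equation (9) then gives $\sigma_j\ge\frac23h^2$.
- If $\sigma_j>h^2$, then (9) gives $\mathbb Ee(s_j)\le2h$ and $\beta_j<2h$. The latter means $a_j-\sigma_j>a_{j-1}-2h$.

With $a_*=\min_ja_j$, we conclude that for all $j$

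$$\sigma_j\ge\tfrac23h^2,\qquad\mathbb Ee(s_j)\le2h,\qquad a_j-\sigma_j\ge a_*-2h.\tag{12}$$

### 5.4. Estimates of the Hessian

Let $\delta\in\mathcal L$ have norm 1. Then $F''(y)[\delta,\delta]-1$ is the minimum over $(\dot a,\dot\sigma)$, with $\dot\sigma_0=0$, of

$$\sum_j\frac{\gamma_j}{\sigma_j}\,\mathbb E\big[\chi''(s_j)\,(W\delta+\theta\delta-\dot a_j-s_j\dot\sigma_j)^2\big]+q(\dot a,\dot\sigma),$$

where $q$ is a nonnegative quadratic form. Put $\Lambda=\max_j\gamma_j/\sigma_j$. Taking $\dot a=\dot\sigma=0$ and bounding the sum under the expectation gives

$$1\le F''(y)[\delta,\delta]\le1+C\ell^3\Lambda.\tag{13}$$

Here one factor $\ell$ counts the windows and $\ell^2$ comes from $\mathbb E\theta^2$.

If the maximum defining $\Lambda$ is attained at $j=0$, then $\Lambda\le1/h$. Suppose instead that it is attained at some $j\ge1$. Then $\sigma_j\le2\sigma_{j-1}$.

*This window holds mass of order $h$.* Suppose $\beta_j>0$, so that $a_j-\sigma_j<a_{j-1}$. Then $s_{j-1}>\frac12$ implies $s_j>-\frac34$. By (3), at every point

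$$\chi'(s_{j-1})-\chi'(s_j)\le C_0\big(e(s_{j-1})+e(s_j)\big).$$

Taking expectations and using (8) and (12) gives $(B-10)h\le4C_0h$, which is false. Thus $\beta_j=0$. By (9) and (10),

$$\mathbb E[\chi''(s_j);\mathcal E_j]\ge3h/4.\tag{14}$$

Together with (11), this gives $\sigma_j\ge ch/\ell^2$. Hence in all cases $\Lambda\le C\ell^2h^{-2}$.

*This mass gives curvature in every direction.* Drop the index $j$, fix any $\dot a,\dot\sigma$, and write the expression inside the square as $r_0+\theta r_1$, where

$$r_0=W\delta-\dot a-\dot\sigma(\varphi-a)/\sigma,\qquad r_1=\delta-\dot\sigma y/\sigma.$$

Neither $r_0$ nor $r_1$ depends on $\theta$.

On $\mathcal E$, choose $\theta'=\theta\pm1/(4K)$ so that $s$ moves towards zero. Then $|s(\theta')|\le\max\{|s(\theta)|,\frac14\}$. So the product of $\chi''(s)$ and the density of $\theta$ decreases by at most a constant factor. The identity

$$(\theta'-\theta)r_0=\theta'(r_0+\theta r_1)-\theta(r_0+\theta'r_1)$$

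shows that $r_0^2\le C\ell^4[(r_0+\theta r_1)^2+(r_0+\theta'r_1)^2]$. The map $\theta\mapsto\theta'$ is a piecewise translation and is at most two-to-one. Integration therefore gives

$$\mathbb E[\chi''(s)(r_0+\theta r_1)^2]\ge c\,\ell^{-4}\,\mathbb E[\chi''(s)r_0^2;\mathcal E].$$

The pair $(\varphi,W\delta)$ has joint density at most $1/(2\pi)$, because $b$ is independent of $W$. Consequently, for every $t>0$,

$$\mathbb P\big(|\varphi-a|\le3AK\sigma,\ |r_0|\le t\big)\le C\ell^2\sigma t.$$

Choose $t=ch/(\ell^2\sigma)$ with $c$ small. By (14), $\mathbb E[\chi''(s)r_0^2;\mathcal E]\ge ch^3/(\ell^4\sigma^2)$. Finally $1/\sigma=\Lambda/\gamma_j\ge\Lambda h$, so

$$F''(y)[\delta,\delta]\ge c\,\Lambda^3h^5/\ell^8.\tag{15}$$

When $\Lambda\le1/h$, inequality (15) holds trivially.

Compare (13) and (15) separately for $\Lambda$ below and above $\ell^{8/3}h^{-5/3}$. In both cases the ratio of the upper bound to the better lower bound is at most $C\ell^{17/3}h^{-5/3}$.

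### 5.5. What one gradient reveals

Put $\pi=\sum_j\gamma_j\chi'(s_j)$. Differentiation at the minimizer gives

$$\nabla F(y)=y+\mathbb E_\theta[\theta\pi]+W^*\mathbb E_\theta\pi.\tag{16}$$

By (13), this map is Lipschitz on $\mathcal L$ in the norm of $H$.

For a closed subspace $\mathcal K\subset H$, let $\Sigma(\mathcal K)$ be the completed $\sigma$-field generated by $b$ and the variables $Wz$, $z\in\mathcal K$. Call $\mathcal K$ *admissible* if its elements are $\Sigma(\mathcal K)$-measurable.

Let $y\in\mathcal K\cap\mathcal L$ with $\mathcal K$ admissible. Then $\mathbb E_\theta\pi$ and $\mathbb E_\theta[\theta\pi]$ are $\Sigma(\mathcal K)$-measurable. For $z\perp\mathcal K$, the variable $Wz$ is centered and independent of $\Sigma(\mathcal K)$. Therefore $W^*\mathbb E_\theta\pi\in\mathcal K$.

By (12), $\pi=0$ wherever $y=0$ and $\varphi\le a_*-2h$. Since $\chi'(0)=\frac12$, equation (8) gives $\mathbb P(u>a_*)\le Ch\ell$. The density of $\varphi$ is bounded, so the event

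$$\mathcal N(y)=\{y=0,\ \varphi>a_*-3h\}$$

has probability at most $Ch\ell$. We have obtained the following theorem.

**Theorem 2.** *The function $F$ satisfies (6) and (7), and has two further properties.*

*(a) For each $y\in\mathcal L$ there are numbers $\mu_y$ and $L_y$ such that $\mu_y\le F''(y)[\delta,\delta]\le L_y$ for all unit $\delta\in\mathcal L$, and*

$$\mu_y\ge1,\qquad L_y\le C\ell^5h^{-2},\qquad L_y/\mu_y\le C\ell^{17/3}h^{-5/3}.$$

*(b) Let $\mathcal K$ be admissible, let its elements vanish outside an event $S$, and let $y\in\mathcal K\cap\mathcal L$. Then $\nabla F(y)$ is $\Sigma(\mathcal K)$-measurable and vanishes outside $S\cup\{\varphi>a_*-2h\}$. Moreover, $\mathbb P(\mathcal N(y))\le Ch\ell$.*

In particular, a method that stays in the span of its gradients needs $c/(h\ell)$ queries to halve the error.

## 6. Passing to arbitrary randomized methods

A general method can leave the span. It can also amplify arbitrarily small approximation errors by taking differences of exact answers. We will limit this amplification with a random polynomial. First we need a finite-dimensional approximation of $F$ that is stable under limited amplification.

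### 6.1. Finite-rank approximation

Let $H_0$ consist of the square-integrable functions of $b$, and let $H_{g+1}=L^2(\Sigma(H_g))$. Let $\mathcal S_0$ consist of the bounded functions of $b$. Let $\mathcal S_{g+1}$ consist of the variables

$$y=\psi(b,Wz_1,\dots,Wz_k),\qquad z_i\in\mathcal S_g.$$

Here $\psi$ is $C^1$ in its last $k$ arguments, and $\psi$ and these derivatives are bounded by a polynomial in those arguments. The spaces increase with $g$, and $\mathcal S_g$ is dense in $H_g$. Put $\mathcal S=\bigcup_g\mathcal S_g\subset\mathcal L$.

The Malliavin derivative of such a $y$ is $Dy=\sum_i\partial_i\psi\cdot z_i$, a random element of $\mathcal S_g$. For integers $r\ge0$ and $p\ge2$ define

$$\|y\|_{0,p}=\|y\|_{L^p},\qquad\|y\|_{r+1,p}=\|y\|_{L^p}+\big(\mathbb E\|Dy\|_{r,p}^p\big)^{1/p}.$$

Call a sequence in $\mathcal S$ *tame* if each of these norms is bounded along it. The following operations preserve tameness:

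- sums and products, by the Leibniz rule and Hölder's inequality;
- $y\mapsto\psi(b+y)$ for bounded $\psi$ with bounded derivative, by the chain rule;
- $W$, because $D(Wy)=y$;
- $W^*$, because Gaussian integration by parts gives $W^*y=\mathbb E\,Dy$.

**Lemma 1.** *For every $g$ there are symmetric finite-rank operators $T_\nu$ on $H$, with ranges in $\mathcal S_g$, such that $0\preceq T_\nu\preceq I$, $T_\nu\mathbf 1=\mathbf 1$, and $T_\nu y\to y$ for all $y\in H_g$. For each $r,p$, their operator norms with respect to $\|\cdot\|_{r,p}$ are bounded uniformly in $\nu$.*

*Proof.* For $g=0$, take conditional expectations on increasingly fine finite partitions of the range of $b$.

Given the operators for $g$, put $T=(1-1/\nu)T_\nu$ and let $E$ be its range. With $W'$ an independent copy of $W$, consider the Mehler operator

$$\psi\big(b,(Wz_i)_i\big)\ \longmapsto\ \mathbb E'\,\psi\Big(b,\big(WTz_i+W'\sqrt{I-T^2}\,z_i\big)_i\Big).$$

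Let $\Gamma$ be its composition with averaging of $b$ over the $\nu$-th partition.

In an eigenbasis of $T$, this operator smooths each of finitely many Gaussian coordinates with a correlation less than 1, and integrates out the others. So $\Gamma$ is symmetric, compact on $L^2$, and a contraction on every $L^p$. It maps bounded functions into $\mathcal S_{g+1}$. The operator $D\Gamma$ is bounded from $L^p$ to $L^p(\Omega;E)$, and $D\Gamma y=T\,\Gamma Dy$. The displayed formula shows that $\Gamma y\to y$ as $\nu\to\infty$, first for bounded Lipschitz $\psi$ and $z_i\in H_g$, and then for all $y\in H_{g+1}$.

Let $\Pi$ be the conditional expectation on a finite partition of the values of $b$ and $W(E)$. As the partition is refined, compactness gives $\|(I-\Pi)\Gamma\|_{L^2\to L^2}\to0$. By Riesz–Thorin interpolation, the same holds in each $L^p$ with $2\le p<\infty$. Choose $\Pi$ so that this $L^2$ norm is at most $1/\nu$ and

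$$\big(\mathbb E\|D\Gamma(I-\Pi)\Gamma y\|_{r,p}^p\big)^{1/p}\le\|y\|_{L^p}\qquad\text{for all }r,p\le\nu.$$

Take $\Gamma\Pi\Gamma$ as the new operator. We have

$$D\,\Gamma\Pi\Gamma y=T^2\Gamma^2Dy-D\Gamma(I-\Pi)\Gamma y.$$

Thus the uniform bounds at level $r$ for $T$ give uniform bounds at level $r+1$ for the new operators. The remaining properties are immediate. ∎

### 6.2. Stability

Put

$$M=h^{-1/3},\qquad\bar F(y)=F(y)-\tfrac M2\|y\|^2,\qquad n=\lfloor c/(h\ell)\rfloor,$$

with $c$ sufficiently small. Vectors of $\mathbb R^j$ are regarded as vectors of $\mathbb R^k$, $k\ge j$, by appending zeros.

We use Kergin interpolation [Micchelli, 1980]. Let $t_1,\dots,t_k$ lie in a ball and let $\psi$ be a $C^{k-1}$ function on that ball. The polynomial

$$t\ \longmapsto\ \sum_{i=0}^{k-1}\int\psi^{(i)}\Big(\sum_{j\le i+1}s_jt_j\Big)[t-t_1,\dots,t-t_i]\,ds$$

agrees with $\psi$ at all the $t_j$. The $i$-th integral is over the standard $i$-simplex of volume $1/i!$.

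It follows that if $\|t_j\|\le R_0$, $k<n$, and

$$\Big|\sum_{j\le k}\alpha_jq(t_j)\Big|\le C_1\quad\text{for every monomial }q\text{ of degree less than }n,\tag{17}$$

then

$$\Big\|\sum_{j\le k}\alpha_j\psi(t_j)\Big\|\le C_2\|\psi\|_{C^n}.\tag{18}$$

Here $C_2$ depends only on $n,R_0,C_1$. The bound holds for functions with values in any normed space, however close the points $t_j$ are.

**Lemma 2.** *For any $R_0$ and $C_1$ there exist $\varepsilon>0$ and an operator $T$ from Lemma 1, with range $E$, having the following property. Let $z_1,\dots,z_n\in E$. Let $t_j\in\mathbb R^j$ satisfy $\|t_j\|\le R_0$, and put $y_j=\sum_{i\le j}t_{ji}z_i$. Suppose that for each $0\le k<n$ there are coefficients satisfying (17) such that*

$$\Big\|z_{k+1}-T\sum_{j\le k}\alpha_j\nabla\bar F(y_j)\Big\|\le\varepsilon.\tag{19}$$

*Then $F(y_j)\ge\frac14\|y_j\|^2-5$ for all $j\le n$.*

*Proof.* Take $T_\nu$ from Lemma 1 with $g=n$. Its range is finite-dimensional, so we can choose $\varepsilon_\nu$ small enough that the error in (19) has $\|\cdot\|_{r,p}\le1/\nu$ for all $r,p\le\nu$.

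Suppose the conclusion fails for every $\nu$, and mark the offending data by a superscript $\nu$. Along a subsequence, $t_j^\nu\to t_j$ for all $j$.

We show by induction on $k$, passing to further subsequences, that $z_1^\nu,\dots,z_k^\nu$ are tame and converge in $H$. Their limits $z_i$ will lie in an admissible space $\mathcal K_k\subset H_k$ whose elements vanish outside an event $S_k$. This event will satisfy $\mathbb P(S_k)\le Ckh\ell$ and contain $\mathcal N(y_j)$ for all $j<k$, where $y_j$ is the limit of $y_j^\nu$. The limits belong to $\mathcal L$ by Fatou's lemma. For $k=1$, take $\mathcal K_1=\{0\}$ and $S_1=\varnothing$.

*Tameness.* On the ball $\|t\|\le R_0$ of $\mathbb R^k$, put

$$\psi^\nu(t)=\nabla\bar F\Big(\sum_it_iz_i^\nu\Big),\qquad\psi(t)=\nabla\bar F\Big(\sum_it_iz_i\Big).$$

By (4), (5) and (12), the window parameters stay in a compact set independent of $\nu$. On this set the Hessian of $\Psi$ in $(a,\sigma)$ is uniformly positive definite. All moments of the $z_i^\nu$ are bounded. So the derivatives of the window parameters in $t$, of each order, are bounded uniformly in $\nu$.

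Every derivative of $\pi$ in $t$ is therefore a finite sum with bounded coefficients. Each term is a bounded smooth function of some $s_j$, with bounded derivative, times a product of factors $Wz_i^\nu+\theta z_i^\nu$. By (16) and the four rules of Section 6.1, all derivatives of $\psi^\nu$ are tame, uniformly in $t$. Now (18), (19) and Lemma 1 show that $z_{k+1}^\nu$ is tame.

*Support.* Choose a threshold such that $\max_{i\le k}|Wz_i|$ exceeds it with probability at most $h$. Form $S_{k+1}$ by adding this event and $\mathcal N(y_k)$ to $S_k$. Let $\mathcal K_{k+1}$ consist of the $\Sigma(\mathcal K_k)$-measurable elements of $H$ that vanish outside $S_{k+1}$. This space contains $\mathcal K_k$, is admissible, and lies in $H_{k+1}$.

Outside $S_{k+1}$ we have $\varphi\le a_*-3h$ for each $y_j$, $j\le k$. There the variables $Wz_i$ are bounded, and $a_*$ is continuous in $t$. Hence $\varphi\le a_*-2h$ outside $S_{k+1}$ for all $t$ in a neighborhood of $t_1,\dots,t_k$. By Theorem 2(b), $\psi(t)\in\mathcal K_{k+1}$ for such $t$.

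*Convergence.* Since $\nabla\bar F$ is Lipschitz, $\psi^\nu\to\psi$ uniformly. The maps $\psi^\nu$ are bounded in $C^{n+1}$, so the convergence holds in $C^n$. By (18),

$$\sum_j\alpha_j^\nu\psi^\nu(t_j^\nu)=\sum_j\alpha_j^\nu\psi(t_j^\nu)+o(1).$$

For large $\nu$, the sum on the right lies in $\mathcal K_{k+1}$. These sums form a relatively compact set. This follows from (18), because $\psi$ is a $C^n$ limit of maps with finite-dimensional range. A subsequence converges to some $z_{k+1}\in\mathcal K_{k+1}\subset H_n$. Lemma 1 and (19) give $z_{k+1}^\nu\to z_{k+1}$, completing the induction.

By the choice of $n$, we have $\mathbb P(S_n)\le\frac12$. So every limit $y_j$ satisfies (7). By continuity of $F$, this contradicts the failure of the conclusion for large $\nu$. ∎

### 6.3. The function on $\mathbb R^d$

Let $T$ and $E$ come from Lemma 2, with $R_0$ and $C_1$ specified below. Let $\mathsf G_0:E\to\mathbb R^d$ be a matrix, and for $1\le i\le n$ let $\mathsf G_i$ be a tensor of order $i$ on $\mathbb R^d$. All their entries are independent $N(0,1/d)$ variables. Put

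$$U=\mathsf G_0T^{1/2},\qquad P(x)=\sum_{i=1}^n\mathsf G_i[x,\dots,x],$$

$$f(x)=\tfrac M2\|x\|^2+\zeta(x)\big[\bar F(U^{\top}x)+\eta P(x)\big].$$

As $d\to\infty$, we have $\mathsf G_0^\top\mathsf G_0\to I$ in probability. A standard net argument shows that, with probability tending to one, the multilinear norms of $\mathsf G_1,\dots,\mathsf G_n$ are bounded by a constant depending only on $n$. We work on this event and assume $\|\mathsf G_0\|^2\le1+1/(10M)$.

The cutoff $\zeta:\mathbb R^d\to[0,1]$ equals 1 for $\|x\|\le2$ and 0 for $\|x\|\ge R_0$. We take it to be a slowly varying smooth function of $\ln\|x\|$. For large $R_0$, the quantities $\|x\|\,\|\nabla\zeta\|$ and $\|x\|^2\|\nabla^2\zeta\|$ are then as small as we wish.

The function $\bar F$ has quadratic growth and its gradient has linear growth, with constants depending only on $h$. So we can choose $R_0$ such that derivatives of $\zeta$ contribute at most $1/10$ to the Hessian of $\zeta\cdot(\bar F\circ U^\top)$. Next choose $\eta>0$ such that $|\eta\zeta P|\le1$ and $\|\nabla^2(\eta\zeta P)\|\le1/10$. Both choices depend only on $h$, and not on $T$ or $d$.

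Put $y=U^\top x$. For a unit vector $v$, up to an error of at most $1/5$, the number $\langle\nabla^2f(x)v,v\rangle$ is a convex combination of $M$ and

$$M\big(1-\|U^\top v\|^2\big)+F''(y)[U^\top v,U^\top v].$$

By Theorem 2(a), it lies between $\frac12\min\{M,\mu_y\}$ and $M+2L_y+1$. The ratio of these bounds is at most $C\max\{M,\ L_y/\mu_y,\ L_y/M\}$. Therefore

$$2f\in\mathcal F\big(\ell^6h^{-5/3},\ \ell^6h^{-2}\big).\tag{20}$$

For $x^\circ=-U\mathbf 1$, we have $\|x^\circ\|\to1$ and $U^\top x^\circ\to-\mathbf 1$ in probability. By (6), with probability tending to one,

$$f(0)\le3\ell,\qquad f^*\le f(x^\circ)\le-8\ell.\tag{21}$$

### 6.4. Estimates

Fix a randomized method making $n$ queries $x_1,\dots,x_n$. At a point with $\|x\|>R_0$, the answer is known in advance and $f(x)\ge0$. So we may assume that all queries lie in the ball of radius $R_0$.

Choose orthonormal vectors $v_1,v_2,\dots$ successively so that $x_j=\sum_{i\le j}t_{ji}v_i$. Put $z_i=U^\top v_i$ and $y_j=U^\top x_j$. After $k$ queries, give the method the following data:

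- the vectors $\mathsf G_0^\top v_i$ for $i\le k$;
- all entries of the tensors along $v_1,\dots,v_k$;
- the vectors $g_j=U\nabla\bar F(y_j)+\eta\nabla P(x_j)$ for $j\le k$.

These data determine all oracle answers so far. They are linear measurements of a Gaussian vector, each chosen on the basis of the seed and the earlier measurements. Conditionally on them, the component of that vector orthogonal to all measured functionals retains its original Gaussian law. This follows by induction from the independence of orthogonal Gaussian projections.

The next vector $v=v_{k+1}$ is determined by the seed and these data. Form a vector $\mathbf z$ from $\mathsf G_0^\top v$ and from all tensor entries having $v$ in exactly one slot and vectors from $v_1,\dots,v_k$ in the other slots. Its dimension does not depend on $d$. Its norm is at most a constant $C_n$ depending only on $n$.

For $j\le k$ we have

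$$\langle v,g_j\rangle=\langle\mathbf z,\mathbf a_j\rangle,\qquad\mathbf a_j=\big(T^{1/2}\nabla\bar F(y_j),\ \eta\,\mathbf q(t_j)\big).$$

Here $\mathbf q$ lists, with repetitions, all monomials of degree less than $n$ in $k$ variables.

Consider a functional $\langle\mathbf z,\mathbf a\rangle$ with $\mathbf a$ orthogonal to all the $\mathbf a_j$. It is orthogonal to the first two kinds of measurements, because $v\perp v_1,\dots,v_k$. Its inner product with a measurement $\langle v',g_j\rangle$ is $\langle v,v'\rangle\langle\mathbf a,\mathbf a_j\rangle=0$.

Thus the component of $\mathbf z$ orthogonal to the $\mathbf a_j$ is conditionally Gaussian with variance $1/d$ in each direction. With probability tending to one, its norm is at most $\varepsilon$ for every $k<n$.

Write the remaining component as $\sum_j\alpha_j\mathbf a_j$. Its norm is at most $C_n$, so its second block gives (17) with $C_1=C_n/\eta$. Applying $T^{1/2}$ to the first block gives (19). Note the order of the choices: $h$ determines $n,R_0,\eta,C_1$, these determine $T$ and $\varepsilon$, and $d$ is chosen last.

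Lemma 2 now gives $F(y_j)\ge\frac14\|y_j\|^2-5$. Also $\frac M2(\|x_j\|^2-\|y_j\|^2)\ge-\frac1{20}\|y_j\|^2$. Hence

$$f(x_j)\ge-6\qquad\text{for all }j\le n.$$

By (21), no query halves the error. The probability of the exceptional events tends to zero uniformly over methods. Averaging over the Gaussian data, we obtain a fixed function satisfying (20) on which the method succeeds with arbitrarily small probability.

Finally, put $N=\min\{\kappa^{3/5},Q^{1/2}\}$ and choose $1/h=N/\ln^4N$. For large $N$, the two parameters in (20) are at most $N^{5/3}\le\kappa$ and $N^2\le Q$, and $n\ge cN/\ln^5N$. We have proved the main result.

**Theorem 3.** *There are absolute constants $c,N_0>0$ with the following property. Let $N=\min\{\kappa^{3/5},Q^{1/2}\}\ge N_0$ and $\delta>0$, and let $d$ be sufficiently large in terms of $N$ and $\delta$. For every randomized method on $\mathbb R^d$ making at most $cN/\ln^5N$ queries, there is a $C^\infty$ function in $\mathcal F(\kappa,Q)$ on which it halves the error with probability at most $\delta$.*

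The same obstruction applies to the gradient-norm criterion of [Pletnev, 2020]. Suppose a method halves the gradient norm from any starting point with probability at least $1/2$. Restart it $C\ln N$ times, each time from the point with the smallest gradient found so far. With probability at least $1/2$, the gradient norm falls by a factor $2N$. The functions in Theorem 3 have global condition number at most $N^2$, so this halves the error.

**Corollary.** *In sufficiently high dimension, such a method needs at least $cN/\ln^6N$ queries on $\mathcal F(\kappa,Q)$.*

## 7. Conclusion

We have determined, up to logarithmic factors, the cost of halving the error when the Hessian has condition number at most $\kappa$ at every point. By Theorems 1 and 3, for deterministic and randomized methods alike it lies between

$$\frac{cN}{\ln^5N}\quad\text{and}\quad CN\ln^5Q,\qquad N=\min\{\kappa^{3/5},Q^{1/2}\}.$$

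Thus no adaptive method can guarantee the rate $\sqrt{L^{loc}/\mu^{loc}}$ with pointwise constants. Nesterov's global bound remains optimal up to logarithms even when every Hessian has condition number only $Q^{5/6}$. Below that threshold, local conditioning does improve the worst-case exponent.

The results concern the number of oracle calls. The logarithmic factors are not optimized, and the lower bound is proved for one halving rather than as a product with $\ln(1/\varepsilon)$. The dimension in Theorem 3 comes from a compactness argument, so it remains open whether a dimension polynomial in $\kappa$ suffices.

## References

[Bolthausen, 2014] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

[Carmon et al., 2020] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184.

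[Cavalcanti, Lessard, Wilson, 2025] J. V. Cavalcanti, L. Lessard, A. C. Wilson. Adaptive acceleration without strong convexity priors or restarts. arXiv:2506.13033.

[Kim, Fessler, 2018] D. Kim, J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. arXiv:1803.06600.

[Kovalev, Maldonado, 2005] L. V. Kovalev, D. Maldonado. Mappings with convex potentials and the quasiconformal Jacobian problem. *Illinois J. Math.* 49.

[Kuruzov et al., 2026] I. Kuruzov, A. Vyguzov, I. Dorofeev, A. Gasnikov. Universal restart-free proximal acceleration with upper and lower curvature adaptation. arXiv:2611.41731.

[Lan, Ouyang, Zhang, 2023] G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.

[Lemaréchal, Nemirovskii, Nesterov, 1995] C. Lemaréchal, A. Nemirovskii, Yu. Nesterov. New variants of bundle methods. *Math. Program.* 69.

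[Malitsky, Mishchenko, 2020] Y. Malitsky, K. Mishchenko. Adaptive gradient descent without descent. *ICML*; arXiv:1910.09529.

[Micchelli, 1980] C. A. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. *Rocky Mountain J. Math.* 10.

[Nemirovski, Yudin, 1983] A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley.

[Nesterov, 2004] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer.

[Nualart, 2006] D. Nualart. *The Malliavin Calculus and Related Topics.* 2nd ed., Springer.

[Paterson et al., 2009] M. Paterson, Y. Peres, M. Thorup, P. Winkler, U. Zwick. Maximum overhang. *Amer. Math. Monthly* 116; arXiv:0707.0093.

[Pletnev, 2020] N. V. Pletnev. Fast adaptive by constants of strong-convexity and Lipschitz for gradient first order methods. arXiv:2009.03971 (in Russian).

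[Rockafellar, Uryasev, 2000] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk* 2.

[Woodworth, Srebro, 2016] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
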